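# A Short Convergence Proof for Federated Dual Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Dual Extrapolation (FeDualEx), due to Bai and Bullins, solves composite saddle point problems with local updates. We give a short proof of its convergence theorem that telescopes one scalar potential and uses two brief lemmas. The usual extragradient cancellation is unnecessary, because the extra step costs no more than the client drift already does. The proof covers every step size, every norm, non-smooth regularizers and non-identical clients. The printed theorem needs two corrections, and we show by counterexample that both are necessary: one factor $B$ must be $\sqrt B$ when $B<1$, and the bounds on the expected gap need a larger absolute constant.

## 1 Introduction

Saddle point problems in machine learning often carry constraints or non-smooth penalties, and their data are often spread over many clients. Bai and Bullins (2023) designed FeDualEx for this setting. Take $M$ clients, $R$ rounds, $K$ local steps and step size $\eta$. Their Theorem 1 bounds the expected duality gap by

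$$
\frac{B}{\eta RK}+20\beta^2\eta^3K^2G^2+\frac{5\sigma^2\eta}{M}+2^{3/2}\beta\eta KGB, \tag{1}
$$

and then tunes $\eta$ to obtain a rate. Here $\beta$ is the smoothness, $G$ the gradient bound, $\sigma^2$ the variance and $B$ the Bregman diameter.

Their proof follows the extragradient pattern. An identity among four generalized Bregman divergences supplies negative squared distances. A difference of averaged gradients is then split into five parts, one of which cancels against such a distance when $\eta$ is small.

This cancellation is what gives sequential methods their $O(1/T)$ rate, but the bound (1) does not need it. Two gradients differ by at most $2G$, and also by at most $\beta\sqrt{2B}$. Multiplying these two trivial bounds gives an error that fits inside the drift term, the last term of (1).

| | Bai and Bullins (2023) | This paper |
|---|---|---|
| Per-step progress | identity among four divergences | definition of the conjugate |
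| Extra step | five-part split and cancellation | product of two trivial bounds |
| Factor $1/M$ | additivity of variance (Euclidean norms) | leave one client out (any norm) |
| Lemmas beyond standard facts | seven | two |
| Step size | restricted | any $\eta>0$ |
| Maximum inside the expectation | not treated | treated |

*Table 1: The two proofs.*

**Our Contributions:**

- We give a self-contained proof of the FeDualEx theorem for the same algorithm, output and assumptions (Section 4, Appendix A).
- We close two gaps in the original argument. It fixes the comparison point before taking expectations, and it adds variances in a norm that need not be Euclidean.
- We show that the printed statement is false without the two corrections (Appendix B). The proof does not use these examples.

## 2 Related Work

FeDualEx combines dual extrapolation (Nesterov, 2007) with the dual aggregation of Yuan et al. (2021). Like Bai and Bullins, we analyze the averaged dual sequence used in the latter paper. A conference version of their work appeared as Bai and Bullins (2024). Our comparisons and corrections concern only the arXiv text of May 2023.

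Wang and Kale (2026) report a faster $R^{-2/3}$ communication term for homogeneous composite variational inequalities, through a refined treatment of client drift. Their paper works with the weak gap, which is at most the duality gap. Dvinskikh et al. (2026) give a short reduction to centralized extragradient when the clients share an affine operator and the updates are unconstrained and Euclidean. We know of no proof other than that of Bai and Bullins for the theorem considered here.

Our tools are classical.

- The conjugate potential comes from Nesterov (2007, 2009). Inequality (7) is a form of the regret bound for optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013; Joulani et al., 2017).
- Lemma 1 uses the bias–variance identity for Bregman divergences (Banerjee et al., 2005).
- Lemma 2 uses leave-one-out stability (Bousquet and Elisseeff, 2002). Wang et al. (2017) applied stability to minibatch proximal steps.
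- Our treatment of the maximum is the conjugate form (Kakade et al., 2008) of the auxiliary-sequence argument of Nemirovski et al. (2009). Alacaoglu et al. (2019) discuss why such a step is needed.

What we add is the observation that these tools make the cancellation dispensable.

## 3 Preliminaries and Definitions

**Notations.** We work in finite dimension with an arbitrary norm $\|\cdot\|$ and its dual $\|\cdot\|_*$. We write $\operatorname{avg}_m=\frac1M\sum_{m=1}^M$ and $T=RK$. Sums over $t$ run from $0$ to $T-1$.

### 3.1 Composite Saddle Point Optimization

Let $\mathcal Z=\mathcal X\times\mathcal Y$ be compact and convex, with all constraints included in it. The problem is

$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \phi(x,y)=\operatorname{avg}_m f_m(x,y)+\psi_1(x)-\psi_2(y).
$$

For $z=(x,y)$, put $\psi(z)=\psi_1(x)+\psi_2(y)$, $g_m=(\nabla_xf_m,-\nabla_yf_m)$ and $g=\operatorname{avg}_m g_m$. The duality gap of $\hat z=(\hat x,\hat y)$ is

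$$
\operatorname{Gap}(\hat z)=\max_{z\in\mathcal Z}\Gamma(\hat z,z),\qquad \Gamma(\hat z,z)=\phi(\hat x,y)-\phi(x,\hat y).
$$

### 3.2 The Conjugate Potential

Let $\ell$ be differentiable and 1-strongly convex on $\mathcal Z$, let $\psi$ be closed and convex, and put $\ell_t=\ell+t\eta\psi$. Define

$$
F_t(p)=\max_{z\in\mathcal Z}\{\langle p,z\rangle-\ell_t(z)\},
$$

and let $P_tp$ be the maximizer. The loss from using $P_tq$ in place of $P_tp$ is

$$
\Delta_t(p,q)=F_t(p)-\big[\langle p,P_tq\rangle-\ell_t(P_tq)\big]=F_t(p)-F_t(q)-\langle p-q,P_tq\rangle .
$$

We need one standard fact. With $u=P_tp-P_tq$,

$$
\tfrac12\|u\|^2\ \le\ \Delta_t(p,q)\ \le\ \langle p-q,u\rangle-\tfrac12\|u\|^2\ \le\ \tfrac12\|p-q\|_*^2. \tag{2}
$$

The first inequality is strong concavity at the maximizer $P_tp$. The second follows from the first and $\Delta_t(p,q)+\Delta_t(q,p)=\langle p-q,u\rangle$. The third is Young's inequality. In particular, $P_t$ is 1-Lipschitz.

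## 4 Federated Dual Extrapolation (FeDualEx)

### 4.1 The FeDualEx Algorithm

As in the original analysis, all clients participate, the server step size is $1$, and the common initial dual point is $\omega_0=\nabla\ell(z_0)$ with $z_0\in\mathcal Z$. At step $t$, client $m$ computes

$$
\begin{aligned}
z_t^m&=P_t\,\omega_t^m, & a_t^m&=g_m(z_t^m;\xi_t^m), & q_t^m&=\omega_t^m-\eta a_t^m,\\
w_t^m&=P_{t+1}\,q_t^m, & b_t^m&=g_m(w_t^m;\xi_{t+1/2}^m), & \omega_{t+1}^m&=\omega_t^m-\eta b_t^m .
\end{aligned}
$$

After every $K$ steps, the server replaces the points $\omega^m$ by their average. The oracle errors are

$$
\delta_t^m=a_t^m-g_m(z_t^m),\qquad \varepsilon_t^m=b_t^m-g_m(w_t^m).
$$

For the dual vectors $\omega,q,a,b,\delta,\varepsilon$, dropping the superscript means averaging over clients. Communication preserves averages, so $q_t=\omega_t-\eta a_t$ and $\omega_{t+1}=\omega_t-\eta b_t$ for all $t$. The output is

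$$
\hat z=\frac1T\sum_t\hat w_t,\qquad \hat w_t=P_{t+1}\,q_t .
$$

In the notation of Bai and Bullins, $\eta=\eta^c$ and $\hat w_{rK+k}=\widehat{z_{r,k+1/2}}$.

### 4.2 Convergence Analysis of FeDualEx

**Assumptions.** We use those of the original theorem. On $\mathcal Z$, for every $m$:

- (a) $f_m$ is convex in $x$ and concave in $y$.
- (b) $\psi_1$ and $\psi_2$ are finite, closed and convex.
- (c) $\|g_m(z)-g_m(z')\|_*\le\beta\|z-z'\|$.
- (d) The samples are independent, $\mathbb E\,g_m(z;\xi)=g_m(z)$, and $\mathbb E\|g_m(z;\xi)-g_m(z)\|_*^2\le\sigma^2$.
- (e) $\|g_m(z;\xi)\|_*\le G$.
- (f) $\ell$ is differentiable and 1-strongly convex.
- (g) $V_{z'}(z):=\ell(z)-\ell(z')-\langle\nabla\ell(z'),z-z'\rangle\le B$.

It follows that $\|g_m\|_*\le G$ and that $\mathcal Z$ has diameter at most $D:=\sqrt{2B}$.

**Theorem 1 (Main).** *For any $\eta>0$, let*

$$
\mathcal E=\frac{B}{\eta RK}+\frac{4\beta^2\eta^3G^2}{M}+\frac{5\sigma^2\eta}{M}+2^{3/2}\beta\eta KG\sqrt B .
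$$

*Then*

$$
\sup_{z\in\mathcal Z}\mathbb E\,\Gamma(\hat z,z)\le\mathcal E,\qquad
\mathbb E\operatorname{Gap}(\hat z)\le\mathcal E+\sigma\sqrt{\frac{2B}{MRK}}\le\frac43\,\mathcal E. \tag{3}
$$

*Moreover, for any $\eta_0\in(0,\infty]$ and $H\ge\sqrt B$, the step size*

$$
\eta=\min\Big\{\eta_0,\ \frac{B^{1/4}}{20^{1/4}\beta^{1/2}G^{1/2}K^{3/4}R^{1/4}},\ \frac{(BM)^{1/2}}{5^{1/2}\sigma(RK)^{1/2}},\ \frac{(B/H)^{1/2}}{2^{3/4}\beta^{1/2}G^{1/2}KR^{1/2}}\Big\} \tag{4}
$$

*gives*

$$
\mathbb E\operatorname{Gap}(\hat z)\le\frac83\Big[\frac{B}{\eta_0RK}+\frac{20^{1/4}\beta^{1/2}G^{1/2}B^{3/4}}{K^{1/4}R^{3/4}}+\frac{5^{1/2}\sigma B^{1/2}}{(MRK)^{1/2}}+\frac{2^{3/4}(\beta GBH)^{1/2}}{R^{1/2}}\Big]. \tag{5}
$$

**On the Printed Statement.** With $\eta_0=1/(5\beta^2)$ and $H=B$, formula (4) is exactly the step size of Bai and Bullins, and the bracket in (5) is exactly their rate. We call these the *printed step size* and the *printed rate*.

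For $B\ge1$ this choice of $H$ is allowed, and $\mathcal E$ is at most (1) term by term. So for a fixed comparison point, which is the case the original argument treats, we obtain (1) with no loss. For the expected gap we obtain both printed bounds, with the factors $4/3$ and $8/3$. Neither factor can be replaced by $1$ (Appendix B.2).

For $B<1$, both printed bounds can fail by an unbounded factor (Appendix B.1). The cause is a dropped square root in Lemma 13 of the original. Taking $H=\sqrt B$ gives a valid rate for every $B$.

**Outline of Proof Technique.** Telescoping $F_t(\omega_t)$ bounds the regret of the points $\hat w_t$ against the vectors $b_t$, with the regularizer included. Two errors remain. The first arises because the clients query $w_t^m$ rather than $\hat w_t$.

**Lemma 1 (Client Drift).** $\operatorname{avg}_m\|w_t^m-\hat w_t\|\le\eta KG$.

The second arises because $\hat w_t$ is computed from $a_t$ rather than $b_t$.

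**Lemma 2 (Cost of the Extra Step).** *The quantity $e_t=\Delta_{t+1}(\omega_{t+1},q_t)$ satisfies*

$$
\mathbb E\,e_t\le\eta^2\Big(\beta GD+\frac{5\sigma^2+4\beta^2\eta^2G^2}{M}\Big).
$$

Appendix A proves the theorem and then the two lemmas.

**Remark on Heterogeneity.** No step of the proof compares the functions of two clients. Under (a)–(g), the $f_m$ may therefore differ arbitrarily.

## 5 Conclusion and Future Work

The FeDualEx rate follows from one telescoping sum, a drift bound and a stability estimate. The argument relies on bounded gradients, and it does not recover the $O(1/T)$ rate of sequential deterministic dual extrapolation, where the cancellation matters. Appendix B.1 shows that a drift term linear in $\eta$ is unavoidable for this algorithm and output. It would be useful to know whether a modified method admits an equally short proof of a faster rate.

# Appendices

Appendix A contains the whole proof. Appendix B gives the counterexamples to the printed statement.

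## A Complete Analysis of FeDualEx

### A.1 Main Theorem and Proof

**Telescoping.** Since $P_0\omega_0=z_0$, every $z\in\mathcal Z$ satisfies

$$
\langle\omega_0,z\rangle-\ell(z)=F_0(\omega_0)-V_{z_0}(z)\ge F_0(\omega_0)-B. \tag{6}
$$

By the definitions of $e_t$ and $F_t$,

$$
\begin{aligned}
F_{t+1}(\omega_{t+1})&=\langle\omega_t-\eta b_t,\hat w_t\rangle-\ell_t(\hat w_t)-\eta\psi(\hat w_t)+e_t\\
&\le F_t(\omega_t)-\eta\big[\langle b_t,\hat w_t\rangle+\psi(\hat w_t)\big]+e_t .
\end{aligned}
$$

Sum over $t$, and use $F_T(\omega_T)\ge\langle\omega_0-\eta\sum_tb_t,z\rangle-\ell(z)-T\eta\psi(z)$ together with (6). This gives

$$
\sum_t\big[\langle b_t,\hat w_t-z\rangle+\psi(\hat w_t)-\psi(z)\big]\le\frac{B+\sum_te_t}{\eta}. \tag{7}
$$

**Passing to the gap.** By (a), (b) and Jensen's inequality,

$$
\Gamma(\hat z,z)\le\frac1T\sum_t\big[\langle g(\hat w_t),\hat w_t-z\rangle+\psi(\hat w_t)-\psi(z)\big].
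$$

By (c) and Lemma 1, $g(\hat w_t)$ is within $\beta\eta KG$ of $\operatorname{avg}_mg_m(w_t^m)=b_t-\varepsilon_t$. Put $N=\frac1T\sum_t\varepsilon_t$. Then (7) gives, simultaneously for all $z$,

$$
\Gamma(\hat z,z)\le S+\langle N,z\rangle,\qquad
S=\frac{B+\sum_te_t}{\eta T}+\beta\eta KGD-\frac1T\sum_t\langle\varepsilon_t,\hat w_t\rangle. \tag{8}
$$

The point $\hat w_t$ is determined before the samples $\xi^m_{t+1/2}$ are drawn, so $\mathbb E\langle\varepsilon_t,\hat w_t\rangle=0$. Lemma 2 and $(K+1)D\le2^{3/2}K\sqrt B$ now give $\mathbb ES\le\mathcal E$. Since $\mathbb EN=0$, the first bound in (3) follows.

**Taking the maximum.** For $\lambda>0$, inequality (6) gives

$$
\lambda\max_{z\in\mathcal Z}\langle N,z\rangle\le B+F_0(\omega_0+\lambda N)-F_0(\omega_0).
$$

The vector $\lambda N$ is a sum of $MT$ martingale differences $\lambda\varepsilon_t^m/(MT)$, ordered by $t$ and then by $m$. Add them to $\omega_0$ one at a time. By (2), $F_0(p+v)\le F_0(p)+\langle v,P_0p\rangle+\frac12\|v\|_*^2$, so each one raises $\mathbb EF_0$ by at most $\lambda^2\sigma^2/(2M^2T^2)$. Hence

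$$
\mathbb E\max_{z\in\mathcal Z}\langle N,z\rangle\le\inf_{\lambda>0}\Big(\frac B\lambda+\frac{\lambda\sigma^2}{2MT}\Big)=\sigma\sqrt{\frac{2B}{MT}}\le\frac{\mathcal E}{\sqrt{10}} .
$$

The last step is the AM–GM inequality for the first and third terms of $\mathcal E$. With (8), this completes (3).

**Choosing the step size.** Under (4), $B/(\eta T)$ equals the largest of the four terms in the bracket of (5). The other three terms of $\mathcal E$ are at most the second, third and fourth terms of that bracket, respectively. So $\mathcal E$ is at most twice the bracket, and (5) follows. ∎

### A.2 Helping Lemmas

Fix $t$, and write $P=P_{t+1}$ and $\Delta=\Delta_{t+1}$.

**Proof of Lemma 1.** Let $o$ be the common dual point at the start of the current round. By (e), $\|q_t^m-o\|_*\le\eta KG$. Since $q_t$ is the average of the $q_t^m$, the linear terms cancel in the equality below, and (2) gives

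$$
\tfrac12\operatorname{avg}_m\|w_t^m-\hat w_t\|^2\le\operatorname{avg}_m\Delta(q_t^m,q_t)=\operatorname{avg}_m\Delta(q_t^m,o)-\Delta(q_t,o)\le\tfrac12(\eta KG)^2 .
$$

The Cauchy–Schwarz inequality finishes the proof. ∎

**Proof of Lemma 2.** Put $u=P\omega_{t+1}-Pq_t$ and $d=\operatorname{avg}_m[g_m(z_t^m)-g_m(w_t^m)]$, so that $\omega_{t+1}-q_t=\eta(d+\delta_t-\varepsilon_t)$. We have both $\|d\|_*\le2G$ and $\|d\|_*\le\beta D$. Therefore

$$
\eta\langle d,u\rangle-\tfrac12\|u\|^2\le\tfrac12\eta^2\|d\|_*^2\le\eta^2\beta GD,
$$

and the middle inequality of (2) gives

$$
e_t\le\eta^2\beta GD+\eta\operatorname{avg}_m\langle\delta_t^m-\varepsilon_t^m,u\rangle. \tag{9}
$$

Let $u^{(m)}$ be the value $u$ would take if client $m$ used exact gradients in both queries of step $t$, with all other samples unchanged. It does not depend on those two samples, so $\mathbb E\langle\delta_t^m-\varepsilon_t^m,u^{(m)}\rangle=0$.

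This replacement moves $a_t^m$ by $\|\delta_t^m\|_*\le2G$. It therefore moves $w_t^m$ by at most $2\eta G$, and $b_t^m$ by at most $\|\varepsilon_t^m\|_*+2\beta\eta G$. The other clients' queries in step $t$ are unaffected. Put $n_m=\|\delta_t^m\|_*+\|\varepsilon_t^m\|_*$, so that $\mathbb En_m^2\le4\sigma^2$. Since $P$ is 1-Lipschitz, $\|u-u^{(m)}\|\le\frac\eta M(n_m+2\beta\eta G)$. Thus

$$
\mathbb E\langle\delta_t^m-\varepsilon_t^m,u\rangle\le\frac\eta M\,\mathbb E\big[n_m(n_m+2\beta\eta G)\big]\le\frac\eta M(4\sigma^2+4\sigma\beta\eta G)\le\frac\eta M(5\sigma^2+4\beta^2\eta^2G^2).
$$

Substituting into (9) proves the lemma. ∎

## B Why the Printed Statement Must Be Corrected

Both examples have identical clients, the Euclidean norm, $\ell=\frac12\|\cdot\|^2$, $\psi=0$ and $K=1$. So $F_t$ and $\Delta_t$ do not depend on $t$, and $P_t=P$ is the projection onto $\mathcal Z$.

### B.1 The Square Root

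Let $R\ge5$, $\rho=1/R$ and $\eta=(128R)^{-1/4}$. Take

$$
\mathcal Z=[0,\rho]\times[-\rho,\rho],\qquad f(x,y)=(x-\eta\rho)y,\qquad z_0=(0,\eta^2\rho).
$$

The oracle adds $(\pm\sigma,0)$ with a fair sign, where $\sigma=(2+\eta^2)\rho$. The assumptions hold with $\beta=1$, $G=4\rho$ and $B=5\rho^2/2$. For large $M$, $\eta$ is the printed step size.

Starting from $\omega_t=z_0$, the point $w_t^m$ is $(2\eta\rho,0)$ or $(0,0)$ with equal probability. Hence $\mathbb Eb_t^m=0$, while $\mathbb Eq_t^m=(-\eta^3\rho,0)$. Fix $R$ and let $M\to\infty$. The law of large numbers, continuity and induction on $t$ give $\omega_t\to z_0$ and $\hat w_t\to(0,0)$ in probability. Therefore

$$
\mathbb E\operatorname{Gap}(\hat z)\to\operatorname{Gap}(0,0)=\eta\rho^2=\Theta(\beta\eta G\sqrt B).
$$

In the same limit, both (1) and the printed rate are $O(\eta^3\rho^2)$. They fail by a factor that is unbounded as $R\to\infty$.

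### B.2 The Constant Factor

**The instance.** Let $n$ be a large integer, $s=n^{-2}$, $\eta=n^{-11}$, $M=1$ and $T=21/\eta$. Take

$$
\mathcal X=[-5,1]\times[-s,s],\qquad \mathcal Y=\operatorname{conv}\{(0,0),(2,1),(2,-1)\},\qquad f=x_1(y_1-1)+\frac{x_2y_2}{6s},
$$

and $z_0=(-5,0,0,0)$. At points with $x_1\in[-4,-3]$ and $|x_2|<s$, the oracle adds $\pm n^4(0,1,0,-1)$ with a fair sign. Elsewhere it is exact. Then $B=41/2+2s^2$, $\beta=O(n^2)$ and $\sigma,G=O(n^4)$. So (1) equals $B/21+O(n^{-3})$.

**A lower bound on the gap.** By (2),

$$
F(\omega_{t+1})-F(\omega_t)+\eta\langle b_t,\hat w_t\rangle=\Delta(\omega_{t+1},q_t)-\Delta(\omega_t,q_t)\ge-\tfrac12\eta^2G^2 .
$$

Since $f$ is biaffine, $T\,\Gamma(\hat z,z)=\sum_t\langle b_t-\varepsilon_t,\hat w_t-z\rangle$. Sum the previous inequality and choose $z=z_T:=P\omega_T$ to get

$$
21\,\mathbb E\operatorname{Gap}(\hat z)\ge\mathbb E\Big[\tfrac12\|z_T-z_0\|^2+\Big\langle\eta\sum_t\varepsilon_t,\,z_T\Big\rangle\Big]-O(n^{-3}). \tag{10}
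$$

**The trajectory.** Write $\omega_t=(\mu_1,\mu_2,\nu_1,\nu_2)$ and call $\tau=\eta t$ the time. The point $q_t$ differs from $\omega_t$ by $O(n^{-7})$. The projection of $\nu$ onto $\mathcal Y$ is $0$ whenever $2\nu_1+|\nu_2|\le0$.

We claim that $y=0$ at all queries up to time $16$. As long as this holds, we have:

- $\mu_1=\tau-5$ and $\nu_1=\int_0^\tau\min(r-5,1)\,dr+o(1)$.
- $\mu_2$ moves only during times $[1,2]$. There it is a symmetric walk on $n^{-7}\mathbb Z$, absorbed at $\pm s$.
- $\nu_2=0$ up to time $1/2$, and $|\nu_2|\le\tau/6+s$ throughout.

Up to time $1/2$, both $\omega_t$ and $q_t$ have $\nu_1\le0=\nu_2$. On $[1/2,16]$ we have $2\nu_1+|\nu_2|\le-4+16/6+o(1)<0$. The claim follows by induction.

Until it is absorbed, the walk moves with probability at least $1/2$ at each of the $n^{11}$ steps in $[1,2)$. Its barriers are $n^5$ lattice steps from $0$, so its mean absorption time from any state is at most $2n^{10}$. Apply Markov's inequality to blocks of $4n^{10}$ steps. With probability $1-2^{-\Omega(n)}$, the walk is absorbed by time $2$ at some $\zeta s$, where $\zeta=\pm1$.

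On $[16,21]$, $\mu_1$ starts at $11$ and falls at rate at most $1$. So $x_1=1$, the oracle is exact, and $\nu_1$ ends at $3+o(1)$. On the absorption event, the intervals $[1,2]$, $[2,16]$ and $[16,21]$ give the final value

$$
\zeta\nu_2\ge(-1+14-5)/6-o(1)>1 .
$$

Hence $z_T=(1,x_2,2,\zeta)$ for some $|x_2|\le s$, and $\eta\sum_t\varepsilon_t=(0,-\zeta s,0,\zeta s)$.

**Conclusion.** The bracket in (10) is at least $B+s-3s^2$ on the absorption event, and it is bounded otherwise. Therefore

$$
21\,\mathbb E\operatorname{Gap}(\hat z)\ge B+n^{-2}-O(n^{-3}),
$$

which contradicts (1) for large $n$.

Finally, $\sigma$ is only an upper bound on the noise, so we may enlarge it to $(B/(105\eta))^{1/2}$. Then $\eta$ is the printed step size, and the printed rate is $B/21+O(n^{-5/2})$. That bound fails as well.
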